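# Exact local stability limits for averaging and momentum in policy iteration based Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Policy iteration based Q-learning produces a sequence of stabilizing control laws. This paper determines which affine combinations of these laws are stabilizing on every plant, whether the combination is formed afterwards or fed back into the iteration. The plants are smooth discrete-time nonlinear systems with a nondegenerate utility function, and stability means local exponential stability. The weight of the newest improved law is assumed to be neither 0 nor 2. For one input, stability is preserved on every plant if and only if certain explicit polynomials have no zeros on a product of half-planes. It follows that all convex combinations of three consecutive laws are stabilizing, while four laws are too many. It also follows that a momentum $\beta\in(-1,1)$ preserves stability if and only if $-(3-\sqrt5)/2\le\beta\le3-2\sqrt2$. For two or more inputs, only relaxed steps without memory preserve stability on every plant. The necessity proofs run policy iteration backward on a linear delay line.

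**Keywords** adaptive dynamic programming, Q-learning, policy iteration, averaging, momentum, stability, nonlinear systems

## 1 Introduction

Policy iteration is attractive in control because its intermediate results can be used. For linear quadratic (LQ) problems, Kleinman [1] and Hewer [2] showed that every iterate is stabilizing if the first one is. Liu and Wei [3] treated discrete-time nonlinear systems, and Wei and Liu [4] gave a Q-learning form whose improvement step needs no model. Conditions for convergence, feasibility and robust stability were developed in [5,6].

These results certify the control laws one at a time. In the implementation of [4], however, the action network has a fixed hidden layer and is linear in its trained weights. Averaging the stored weights [7], or extrapolating them with momentum [8], therefore produces an affine combination of control laws. Since the set of stabilizing gains is not convex [9], the stability of each law does not settle the stability of the combination.

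The closest earlier results concern the line through the current iterate and its update. Newton steps of length up to 2 for the continuous-time Riccati equation were studied in [10,11]. Step-size rules for discrete-time gain updates were given in [12–14]. For single-input systems, the ratio of two successive characteristic polynomials is positive real, a property that goes back to Wilson's method of spectral factorization [15]. We know of no earlier characterization of the stable combinations of three or more iterates.

In this paper, such a characterization is obtained for local exponential stability, under a mild condition on the weights. First, we show that, up to approximation, successive positive real ratios can be prescribed independently. This gives a necessary and sufficient test for single-input systems. Second, we show that a second input rules out every use of memory. Next, the single-input test is solved for averaging and for momentum. In both cases, a rule that passes the test also never exceeds the initial cost on LQ problems. Finally, two examples are given that can be checked by hand.

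## 2 Problem formulation

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$

with performance index $\sum_{k\ge0}U(x_k,u_k)$.

**Assumption 1.** $F$ and $U$ are $C^\infty$ near the origin and vanish there. At the origin, $U$ has zero gradient and positive definite Hessian.

**Definition 1.** A control law $v$, smooth near $0$ with $v(0)=0$, is *admissible* if the Jacobian of $F(x,v(x))$ at $0$ has spectral radius less than one.

For an admissible law, let $V^v$ be its cost and define

$$Q^v(x,u)=U(x,u)+V^v(F(x,u)),\qquad \hat v(x)=\arg\min_uQ^v(x,u),\tag{2}$$

where $x$ and $u$ are near $0$. The algorithm of [4] is $v_{i+1}=\hat v_i$. We study the *schemes*

$$v_{i+1}=\alpha_i\hat v_i+\sum_{j=0}^i\gamma_{ij}v_j,\qquad \alpha_i+\sum_{j=0}^i\gamma_{ij}=1,\qquad 0\le i<N,\tag{3}$$

with real weights and $N\le\infty$. We assume throughout that

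$$\alpha_i\ne0\ \text{ for all }i,\qquad \alpha_i\ne2\ \text{ except possibly in the last step}.\tag{4}$$

A rule that also uses $\hat v_0,\dots,\hat v_{i-1}$ reduces to (3), because the earlier steps can be solved for these laws.

**Definition 2.** A scheme is *$m$-safe* if all its laws are admissible for every $n$, every $m$-input problem satisfying Assumption 1, and every admissible $v_0$.

Safety is decided by LQ problems. Indeed, the derivatives of each order of the closed-loop iterates decay geometrically near $0$, so $V^v$ is smooth there. The Hessian of $Q^v$ in $u$ is positive definite, so $\hat v$ is smooth by the implicit function theorem. The quadratic part of $Q^v$ depends only on the linear parts of $F$ and $v$ and the quadratic part of $U$. Hence the gains $K_i=-v_i'(0)$ are those obtained by applying (3) to the LQ approximation.

In the proofs we therefore take $F=Ax+Bu$, $v_i=-K_ix$, and $U$ a positive definite quadratic form. We write $V_i=V^{v_i}$ and use the usual Lyapunov criterion. If a positive definite quadratic form $W$ satisfies $U(x,v(x))+W(Ax+Bv(x))\le W(x)$, then $v$ is admissible and $V^v\le W$.

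**Remark 1.** A global version fails even for two consecutive laws. Let $n=m=1$ and $U=x^2+u^2$. Let $F$ be a smooth bump supported within distance $1/4$ of $(1,1)$, with $F(1,1)=1$. Both $v_0=2x$ and $\hat v_0=0$ send every state to $0$ in one step. Their mean leaves $x=1$ fixed.

## 3 Stability of policy iteration with memory

In this section, the stability test is derived and then shown to be exact. We write $\mathrm i=\sqrt{-1}$ and

$$H=\{r\in\mathbb C:\operatorname{Re}r>1/2\},\qquad D=\{z\in\mathbb C:|z-1|<1\}.$$

Note that $r\in H$ if and only if $1/r\in D$.

### 3.1 Derivation of the stability test

The following facts are classical (cf. [2,15]).

**Lemma 1.** Let $v=-Kx$ be admissible and $\hat v=-\hat Kx$. Let $M$ be half the Hessian of $Q^v$ in $u$. Then

$$U(x,u)+V^v(Ax+Bu)-V^v(x)=\|u-\hat v(x)\|_M^2-\|v(x)-\hat v(x)\|_M^2.\tag{5}$$

If $m=1$ and $\chi_K(\zeta)=\det(I-\zeta(A-BK))$, then $\chi_{\hat K}(\zeta)/\chi_K(\zeta)\in H$ for $|\zeta|\le1$.

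*Proof.* Identity (5) follows by completing the square, since $Q^v(x,v(x))=V^v(x)$. Extend it to complex vectors as an identity of Hermitian forms. For $|\zeta|=1$ and $y\in\mathbb C^m$, put

$$Y(\zeta)=\zeta(I-\zeta(A-BK))^{-1}B,\quad r=I+(\hat K-K)Y,\quad x=Yy,\quad u=y-Kx.$$

Then $x=\zeta(Ax+Bu)$, so the two $V^v$ terms cancel and

$$U(x,u)=\|ry\|_M^2-\|(r-I)y\|_M^2.\tag{6}$$

If $m=1$, then $r=\chi_{\hat K}/\chi_K$, and (6) gives $\operatorname{Re}r>1/2$ on the unit circle. The minimum principle extends this to the disc. ∎

Define the *test polynomials* of the scheme by

$$T_0=1,\qquad T_{i+1}=\alpha_ir_iT_i+\sum_{j=0}^i\gamma_{ij}T_j.\tag{7}$$

Thus $T_i$ is affine in each of $r_0,\dots,r_{i-1}$, and $T_i(1,\dots,1)=1$. For matrix arguments, products are taken in the order shown.

### 3.2 Running the iteration backward

All counterexamples below are built on the *delay line*

$$x_k=(u_{k-1},\dots,u_{k-\ell}),\qquad U=\|x\|^2+\|u\|^2.$$

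The law $u_k=-\sum_{l=1}^\ell K^{(l)}u_{k-l}$ has the *symbol* $a(\zeta)=I+\sum_lK^{(l)}\zeta^l$. It is admissible exactly when $\det a\ne0$ for $|\zeta|\le1$.

Let $\mathcal W$ be the Banach algebra of $m\times m$ power series with real, absolutely summable coefficients. Set

$$\mathcal S=\{a\in\mathcal W:\ a(0)=I,\ \det a(\zeta)\ne0\text{ for }|\zeta|\le1\}.$$

This set is open in $\{a(0)=I\}$, and by Wiener's lemma it is a group. For $a\in\mathcal S$, let $\Gamma$ consist of the nonnegative powers in the Fourier series of $(aa^*)^{-1}$. Define $\mathcal N(a)=\Gamma(0)^{-1}\Gamma a$. The map $\mathcal N:\mathcal S\to\mathcal W$ is continuous.

**Lemma 2.** Let $a\in\mathcal S$ and $e\in\mathcal W$, with $e(0)=I$. Suppose that, for a real positive definite $M$ and some $\delta>0$,

$$e^*Me-(e-a)^*M(e-a)=\delta I\qquad(|\zeta|=1).\tag{8}$$

Then $e=\mathcal N(a)$. On every delay line, policy improvement acts on admissible symbols as $\mathcal N$.

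*Proof.* With $r=ea^{-1}$, (8) reads $Mr+r^*M-M=\delta(aa^*)^{-1}$. Since $r(0)=I$, comparing Fourier coefficients gives $Mr=\delta\Gamma$ and $M=\delta\Gamma(0)$. This proves the first statement.

On a delay line, the vectors in (6) satisfy $x=(\zeta u,\dots,\zeta^\ell u)$, $y=au$ and $ry=eu$, where $e$ is the improved symbol. So (6) is (8) with $\delta=\ell+1$. ∎

A *run* is a tuple $(a_0,e_0,\dots,a_{j-1},e_{j-1},a_j)$ in which $a_l\in\mathcal S$ and $e_l=\mathcal N(a_l)$ for $l<j$, and each $a_{l+1}$ is given by (3). For $j=0$ we require $a_0\in\mathcal S$.

A tuple $X$ is *attainable* if, for every $b\in\mathcal S$, the entrywise product $Xb$ is a limit of runs. In particular, $(I)$ is attainable.

A *factor* is a function $z=I-\Psi\in\mathcal W$ such that $\Psi(0)=0$ and $\Psi^*M\Psi=M$ on the unit circle, for some real positive definite $M$. By the Schwarz lemma, $z$ is invertible for $|\zeta|<1$.

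The next lemma is the main tool. It says that one more step can be prescribed without changing the ratios of the earlier steps.

**Lemma 3.** Let $X$ be attainable, with last entry $a\in\mathcal S$. Let $z$ be a factor and put $w=a^{-1}za$. Then $(Xw,\,a,\,a^+)$ is attainable, where $a^+$ is computed by (3) from the preceding entries.

*Proof.* Fix $b\in\mathcal S$ and put $e=ab$. We first construct a symbol close to $ze$ whose improvement is exactly $e$.

Consider $G\mapsto G^*MG$ on the set of $G\in\mathcal W$ with $MG(0)$ symmetric. Its derivative at $I$ is $Z\mapsto MZ+Z^*M$. This is an isomorphism onto the Hermitian-valued, absolutely convergent Fourier series with real coefficients. By the inverse function theorem, for small $\delta>0$ there are $G_\delta\in\mathcal W$ with

$$G_\delta^*MG_\delta=M-\delta(ee^*)^{-1},\qquad G_\delta\to I\quad(\delta\to0).$$

Set $a^\delta=(I-\Psi G_\delta)e$. The matrix $\Psi G_\delta$ is a strict contraction for $\|\cdot\|_M$ on the circle, and hence in the disc. It vanishes at $0$, so $a^\delta\in\mathcal S$. The pair $(a^\delta,e)$ satisfies (8), so $\mathcal N(a^\delta)=e$. Also $a^\delta\to ze$.

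Now put $b_\delta=a^{-1}a^\delta\in\mathcal S$. The tuple $Xb_\delta$ is a limit of runs, and its last entry $a^\delta$ lies in $\mathcal S$. The approximating runs can therefore be continued for one more step. By continuity of $\mathcal N$, the tuple $(Xb_\delta,e)$, completed by (3), is a limit of runs. Finally, let $\delta\to0$, so that $b_\delta\to wb$. ∎

Start from $(I)$ and apply Lemma 3 with factors $z_0,\dots,z_{j-1}$. This is possible as long as the current last entry lies in $\mathcal S$ before each application. The resulting tuple satisfies $a_l=z_le_l$ for all $l<j$. With $r_l=z_l^{-1}$, we obtain

$$a_j=T_j(r_0,\dots,r_{j-1})\,a_0,\qquad \det a_0=\prod_{l<j}\det z_l\qquad(|\zeta|<1).\tag{9}$$

**Lemma 4.** Suppose that, in this construction, $\det T_j(r_0(\zeta),\dots,r_{j-1}(\zeta))$ has a zero in $|\zeta|<1$. Then there are a delay line and a linear $v_0$ for which $v_0,\dots,v_{j-1}$ are admissible and $v_j$ gives a closed-loop pole outside the unit circle.

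*Proof.* By (9), $\det a_j$ has a zero in the open disc, and $\det a_j(0)=1$. Take $b=I$ in the definition of attainability. By Hurwitz's theorem, some run has a last entry whose determinant vanishes in the open disc. This property persists under small changes of the first entry, which can therefore be taken to be a polynomial. Lemma 2 identifies the run with the scheme on a delay line. ∎

### 3.3 Necessary and sufficient conditions

**Theorem 1.** A scheme (3) satisfying (4) is 1-safe if and only if, for every $j$, the polynomial $T_j$ has no zero in $H^j$.

*Proof.* The proof has three steps.

(1) *Sufficiency.* For $m=1$, the polynomial $\chi_K$ is affine in $K$. Suppose that $v_0,\dots,v_i$ are admissible, and put $r_j=\chi_{\hat K_j}/\chi_{K_j}$. Then $\chi_{K_{i+1}}=T_{i+1}(r_0,\dots,r_i)\chi_{K_0}$. By Lemma 1, this has no zero in $|\zeta|\le1$.

(2) *A supply of factors.* Let $J$ be the first index for which $T_J$ has a zero $(r_0^\circ,\dots,r_{J-1}^\circ)\in H^J$. For a finitely supported, conjugation-invariant probability measure $\mu$ on the unit circle, put

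$$r_\mu(\zeta)=\int\frac{d\mu(t)}{1-\zeta t}.$$

Its real part exceeds $1/2$ in the open disc and equals $1/2$ on the circle, away from the poles. Hence $1/r_\mu$ is a factor, and it vanishes on the support of $\mu$.

The uniform measure on $e^{\pm\mathrm i\omega}$, with $\nu=\cos\omega$, gives $r_\mu=(1-\nu\zeta)/(1-2\nu\zeta+\zeta^2)$. Evaluate this at $\zeta_0=\mathrm i\varrho$ and let $\varrho\uparrow1$. For $\nu=0$ the value is real and tends to $+\infty$. For $\nu=\pm\nu_0$ it tends to $1/2\pm\mathrm i/(2\nu_0)$.

Choose $\nu_0>0$ small, and then $\varrho$ close to $1$. The triangle spanned by the three values then contains every $r_j^\circ$ in its interior. Mixing the three measures, we can arrange $r_\mu(\zeta_0)=r_j^\circ$. Because the point is interior, we can also require the support of $\mu$ to contain any given finite conjugation-invariant subset of the circle.

(3) *Necessity.* We choose $r_j=1/z_j$ successively as in step (2), with $r_j(\zeta_0)=r_j^\circ$. By Lemma 4, it suffices to keep the current last entry $a_j=z_0\cdots z_{j-1}T_j$ in $\mathcal S$ for all $j<J$. Initially it equals $1$.

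Suppose that $a_j\in\mathcal S$ and $j+1<J$. Write

$$T_{j+1}=\alpha_jT_j\,(r_j+h),\qquad h=\frac{z_0\cdots z_{j-1}\sum_{l\le j}\gamma_{jl}T_l}{\alpha_ja_j}.$$

The numerator of $h$ is a polynomial in $z_0,\dots,z_{j-1}$. So $h(\zeta)$ is a real rational function without poles in the closed disc.

Since $T_{j+1}$ has no zero in $H^{j+1}$, we have $\operatorname{Re}h\ge-1/2$ in the disc. By (4), $h(0)=1/\alpha_j-1\ne-1/2$. It follows that $\operatorname{Re}h>-1/2$ on the closed disc, except on a finite conjugation-invariant subset $\Lambda$ of the circle.

Choose the next measure with support containing $\Lambda$. The new last entry is

$$a_{j+1}=\alpha_ja_j(1+z_jh).$$

It is nonzero wherever $z_j=0$, and in particular on $\Lambda$. At all other points of the closed disc, $\operatorname{Re}(r_j+h)>0$. Thus $a_{j+1}\in\mathcal S$. ∎

**Theorem 2.** Let $m\ge2$. A scheme (3) satisfying (4) is $m$-safe if and only if every step has the form

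$$v_{i+1}=(1-\alpha_i)v_i+\alpha_i\hat v_i,\qquad 0<\alpha_i\le2.$$

*Proof.* Sufficiency is the familiar step-length argument: the right side of (5) is nonpositive at $u=v_{i+1}(x)$.

For necessity, note that a counterexample survives the addition of a decoupled channel $x_{k+1}=u_k$, with utility $x^2+u^2$ and zero initial law. So an $m$-safe scheme is 1-safe and 2-safe. Setting $r_0=\dots=r_{i-1}=1$ in Theorem 1 shows that $1-\alpha_i+\alpha_ir_i\ne0$ on $H$. This gives $0<\alpha_i\le2$.

Suppose that $\gamma_{ip}\ne0$ for some $p<i$. Take the smallest such $i$, and then the smallest such $p$. With $m=2$, put

$$C=\begin{pmatrix}1&L\\0&-1\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

Let $z_j=I-\zeta C_j$, where $C_p=C$, $C_i=C^{\mathsf T}$, and $C_j=I$ otherwise. Since $C_j^2=I$, these are factors, with $M=I+C_j^{\mathsf T}C_j$.

For $j<i$, Lemma 3 replaces the last entry $a$ by $(I-(1-\alpha_j)\zeta C_j)a$. This stays in $\mathcal S$, because $|1-\alpha_j|<1$ by (4). The construction therefore reaches $T_{i+1}$.

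Put $\zeta=s/L$ and let $L\to\infty$. Locally uniformly in $s$, we have $r_p\to I+sE$ and $r_i\to I+sE^{\mathsf T}$, while the other $r_j$ tend to $I$. Hence $T_j\to I$ for $j\le p$, and $T_j\to I+\alpha_psE$ for $p<j\le i$. By (7),

$$\det T_{i+1}\to\det\begin{pmatrix}1&(1-\gamma_{ip})\alpha_ps\\ \alpha_is&1+\alpha_i\alpha_ps^2\end{pmatrix}=1+\gamma_{ip}\alpha_p\alpha_is^2.$$

The limit is nonconstant and has a zero. By Hurwitz's theorem, $\det T_{i+1}$ has a zero with $|\zeta|=O(1/L)$. Lemma 4 now contradicts 2-safety. ∎

## 4 Averaging and momentum for the iterative control laws

### 4.1 Averaged control laws

In this subsection, $v_0,v_1,\dots$ are the laws of ordinary policy iteration. For $N\ge1$, consider

$$\bar v=\sum_{j=0}^Nc_jv_j,\qquad \sum_{j=0}^Nc_j=1,\qquad c_N\ne0.\tag{10}$$

This is a scheme in which only the last step uses memory. For $m\ge2$, Theorem 2 allows only $(1-c_N)v_{N-1}+c_Nv_N$ with $0<c_N\le2$.

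For $m=1$, the test is equivalent to a linear matrix inequality that does not involve the plant. This parallels Dahlquist's equivalence of A-stability and G-stability for multistep integration methods [16].

**Theorem 3.** The following statements are equivalent.

(a) The combination (10) is 1-safe.

(b) For all $z_0,\dots,z_{N-1}\in D$, the recursion $s_0=c_0$, $s_{j+1}=c_{j+1}+z_js_j$ gives $s_N\ne0$.

(c) There are $\lambda_0,\dots,\lambda_{N-1}\ge0$, not all zero, such that

$$\sum_{j<N}\lambda_j(\xi_j^2-2\xi_j\xi_{j+1})\ge0\quad\text{for all }\xi\in\mathbb R^{N+1}\text{ with }\sum_jc_j\xi_j=0.$$

If they hold, then $V^{\bar v}\le V_0$ on every single-input LQ problem.

*Proof.* With $r_j=1/z_j$, we have $T_j=r_0\cdots r_{j-1}$ for $j<N$, and $s_N=z_0\cdots z_{N-1}T_N$. So (a) and (b) are equivalent by Theorem 1.

Assume (c), and put $\xi_j=\bar v(x)-v_j(x)$. For the law $v_j$ and $u=\bar v(x)$, the right side of (5) equals $M_j(2\xi_j\xi_{j+1}-\xi_j^2)$. Hence the convex combination $W$ of the $V_j$, with weights proportional to $\lambda_j/M_j$, satisfies the Lyapunov criterion for $\bar v$. Since the $V_j$ are nonincreasing, we obtain (a) and $V^{\bar v}\le W\le V_0$.

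Suppose finally that (c) fails. On the hyperplane $\sum c_j\xi_j=0$, the convex hull of the forms $\xi_j^2-2\xi_j\xi_{j+1}$ then misses the positive semidefinite cone. A strictly separating functional is the Gram matrix of vectors $\xi_0,\dots,\xi_N$ in a Euclidean space, with

$$\sum_jc_j\xi_j=0,\qquad\|\xi_{j+1}-\xi_j\|<\|\xi_{j+1}\|\quad(j<N).$$

Choose matrices $Z_j$ with $\xi_j=Z_j\xi_{j+1}$ and $\|I-Z_j\|<1$. The matrix $\sum_jc_jZ_j\cdots Z_{N-1}$ annihilates $\xi_N\ne0$, so its transpose annihilates a unit vector $y$. In other words, the recursion $S_0=c_0y$, $S_{j+1}=c_{j+1}y+Z_j^{\mathsf T}S_j$ gives $S_N=0$.

Define

$$\phi(S)=\langle S,y\rangle+\mathrm i\,\|S-\langle S,y\rangle y\|.$$

This map is 1-Lipschitz and norm preserving, and $\phi(S+ty)=\phi(S)+t$ for real $t$. The numbers $s_j=\phi(S_j)$ therefore satisfy

$$|s_{j+1}-c_{j+1}-s_j|\le\|I-Z_j\|\,|s_j|.$$

So $s_{j+1}=c_{j+1}+z_js_j$ for some $z_j\in D$. Since $s_0=c_0$ and $s_N=0$, (b) fails. ∎

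**Corollary 1.**

(i) Every convex combination of three consecutive laws is 1-safe.

(ii) For $d\ge3$ and $0\le t<1$, the law $tv_i+(1-t)v_{i+d}$ is 1-safe if and only if

$$t\le\frac1{1+(2\cos(\pi/d))^d}.$$

For $d=3$, the condition is $t\le1/2$.

(iii) The arithmetic mean of consecutive laws is 1-safe if and only if there are at most four of them.

*Proof.* Leading zero weights do not affect condition (b), so the first law may be taken to be $v_0$.

(i) The number $T_2/r_0=c_0z_0+c_1+c_2r_1$ has positive real part.

(ii) For $t>0$, safety fails exactly when $z_0\cdots z_{d-1}=-(1-t)/t$ has a solution in $D^d$. Points of $D$ are characterized by $|\arg z|<\pi/2$ and $0<|z|<2\cos\arg z$. A negative product requires $\sum|\arg z_j|\ge\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, its modulus is less than $(2\cos(\pi/d))^d$. Equal factors with argument $\pi/d$ attain every smaller positive modulus.

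(iii) Rescale the recursion to $s_0=1$, $s_{j+1}=1+z_js_j$. We can make $s_N=0$ exactly when we can make $\operatorname{Re}s_{N-1}<-1/2$. Since $\operatorname{Re}s_1>0$ and $|\operatorname{Im}s_1|<1$,

$$\operatorname{Re}s_2\ge1+\operatorname{Re}s_1-|s_1|>0.$$

Together with (i), this settles $N\le3$.

For $N\ge4$, we can make $s_{N-4}$ arbitrarily close to $1$, using a small preceding multiplier if $N>4$. Starting from $1$, the three multipliers $1+\mathrm i$, $1+\mathrm i$ and $1-(2-3\mathrm i)/\sqrt{13}$ give

$$2+\mathrm i,\qquad2+3\mathrm i,\qquad3-\sqrt{13}+3\mathrm i.$$

These multipliers lie on $\partial D$, and $3-\sqrt{13}<-1/2$. A small perturbation into $D$ finishes the proof. ∎

**Remark 2.** With several inputs, the matrices $M_j$ in (5) need not be proportional, and the proof of (c)⇒(a) breaks down. This does not happen for $\dot x=f(x)+g(x)u$ with $U=q(x)+\|u\|_R^2$. Wherever the continuous-time iterates $V_j$ exist and are $C^1$,

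$$U+\nabla V_j\cdot(f+gu)=\|u-v_{j+1}\|_R^2-\|v_j-v_{j+1}\|_R^2.$$

Condition (c) thus gives $\frac d{dt}\sum\lambda_jV_j\le-(\sum\lambda_j)U$ under $\bar v$ on their whole common domain, for any number of inputs.

### 4.2 Policy iteration with momentum

For $|\beta|<1$, consider

$$v_1=\hat v_0,\qquad v_{i+1}=\hat v_i+\beta(\hat v_i-\hat v_{i-1}),\quad i\ge1.\tag{11}$$

Positive $\beta$ extrapolates, and negative $\beta$ averages the last two improved laws. Put $\alpha=1+\beta\in(0,2)$. Condition (4) holds. In the form (3) we have $\gamma_{21}=-\beta^2/\alpha$, so Theorem 2 allows only $\beta=0$ when $m\ge2$.

**Theorem 4.** For $|\beta|<1$, the scheme (11) is 1-safe if and only if

$$-\frac{3-\sqrt5}2\le\beta\le3-2\sqrt2.\tag{12}$$

If (12) holds, then on every single-input LQ problem $V_i\le V_0$ for all $i$, and $V_i$ and $K_i$ converge to the optimal cost and gain.

*Proof.* The case $\beta=0$ is Hewer's theorem [2]. For $\beta\ne0$, the proof has four steps.

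(1) *A matrix inequality.* Assume (12), and put $\kappa=(\alpha^2\beta^2)^{1/3}$, $\rho=\beta^2/\kappa$ and $\sigma=\kappa/\alpha$. Then $0<\rho<1$, since $\beta^2<\alpha$. We claim that

$$\Pi=\begin{pmatrix}\alpha&-\beta&-\sigma\\-\beta&\rho\alpha&-\rho\\-\sigma&-\rho&\sigma\end{pmatrix}\succeq0.$$

Its leading principal minors are $\alpha$, $\beta^2(\alpha^2/\kappa-1)$ and $\rho\sigma(1+\beta^2-3\kappa)$. The second is positive when $\alpha^2>|\beta|$, which holds in the interior of (12). The third is positive there because

$$(1+\beta^2)^3-27\kappa^3=(\beta^2+3\beta+1)^2(\beta^2-6\beta+1).$$

The endpoints follow by continuity.

(2) *Stability and cost.* Define

$$p_j=u-v_j(x),\qquad q_j=u-\hat v_j(x),\qquad g_j=2p_jq_{j-1}-\alpha q_{j-1}^2.$$

By (11), $p_{j+1}=\alpha q_j-\beta q_{j-1}$. Evaluating $\Pi$ on the vector $(q_j,q_{j-1},p_j)$ gives

$$g_{j+1}\ge\rho g_j+\sigma(2p_jq_j-p_j^2),\qquad j\ge1.\tag{13}$$

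Put $W_1=V_0$ and $\omega_1=(1-\beta)/M_0$. Define recursively

$$\omega_{j+1}=\rho\omega_j+\frac{\sigma}{M_j},\qquad W_{j+1}=(1-\tau_j)W_j+\tau_jV_j,\qquad\tau_j=\frac{\sigma}{M_j\omega_{j+1}}.$$

We show by induction that these quantities are well defined and that

$$\omega_j\,[U(x,u)+W_j(Ax+Bu)-W_j(x)]\le g_j.\tag{14}$$

For $j=1$, this follows from (5), since $g_1=(1-\beta)q_0^2$. Suppose that (14) holds for $j$. At $u=v_j(x)$ we have $g_j\le0$, so $v_j$ is admissible and $V_j\le W_j$. The right side of (5) for $v_j$ is $M_j(2p_jq_j-p_j^2)$, so (13) gives (14) for $j+1$. In particular,

$$V_j\le W_{j+1}\le W_j\le V_0.$$

(3) *Convergence.* The $M_j$ lie between $\frac12\partial_u^2U>0$ and $M_0$. Since $\rho<1$, the $\omega_j$ are bounded, and so $\inf_j\tau_j>0$. The decreasing forms $W_j$ have a limit $W_\infty\ge0$. From $W_j-W_{j+1}=\tau_j(W_j-V_j)$, we get $V_j\to W_\infty$.

Hence $\hat K_j$ converges to the greedy gain of $W_\infty$. By (11), so does $K_j$. Passing to the limit in the evaluation equation yields

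$$W_\infty(x)=\min_u\{U(x,u)+W_\infty(Ax+Bu)\}.$$

Since $U$ is positive definite, the only nonnegative quadratic solution is the optimal cost.

(4) *Necessity.* The test polynomials obey $T_{i+1}=\alpha r_iT_i-\beta r_{i-1}T_{i-1}$. With $z_i=1/r_i$ and $X_i=\alpha^{-i}z_0\cdots z_{i-1}T_i$, this becomes

$$X_0=1,\qquad X_1=1/\alpha,\qquad X_{i+1}=X_i+y_iX_{i-1},\qquad y_i=-\beta z_i/\alpha^2.$$

If (12) fails, there is $z\in D$ for which $y=-\beta z/\alpha^2$ satisfies

$$|y|-\operatorname{Re}y>1/2.\tag{15}$$

For $\beta>3-2\sqrt2$, take $z$ near $2$ and use $8\beta>\alpha^2$. For $\beta<-(3-\sqrt5)/2$, take $z$ near $e^{\mathrm i\pi/3}$ and use $|\beta|>\alpha^2$. The boundary of (15) is the parabola of Scott and Wall [17]. We find a zero by the argument of Beraha, Kahane and Weiss [18].

For $s$ near $1$, set $z_i=zs$ for odd $i$ and $z_i=\bar z/s$ for even $i$. These points lie in $D$. The two-step transfer matrix of the recursion has determinant $|y|^2$ and trace

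$$1+ys+\bar y/s=2|y|\cos\varphi(s).$$

By (15), this defines a nonconstant holomorphic function $\varphi$ near $1$, with $\varphi(1)\in(0,\pi)$. Consequently,

$$X_{2k}=|y|^k(\cos k\varphi+\Omega\sin k\varphi),\qquad\Omega\sin\varphi=\frac{1/\alpha+ys}{|y|}-\cos\varphi.$$

At $s=1$, the last expression has real part $(1/\alpha-1/2)/|y|>0$. So $\Omega(1)\ne\pm\mathrm i$, and $\Omega=\tan\psi$ for a holomorphic $\psi$ near $1$. Thus $X_{2k}=0$ whenever $k\varphi-\psi\in\pi(\mathbb Z+\frac12)$.

Choose $l_k\in\mathbb Z+\frac12$ with $\pi l_k/k\to\varphi(1)$. The functions $\varphi-(\psi+\pi l_k)/k$ converge uniformly near $1$ to $\varphi-\varphi(1)$. By Hurwitz's theorem, for large $k$ they have zeros tending to $1$. Hence $T_{2k}$ has a zero in $H^{2k}$, and Theorem 1 applies. ∎

## 5 Numerical study

In this section, two failures predicted by the theory are exhibited in low dimension.

### 5.1 Example 1

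On the single-input delay line of length 3, consider the symbols

$$\begin{aligned}a_0&=1-2.529\zeta+2.44805\zeta^2-0.9\zeta^3,\\a_1&=1-1.629\zeta+0.81\zeta^2,\\a_2&=1-0.729\zeta,\qquad a_3=1.\end{aligned}$$

On the unit circle, $|a_{j+1}|^2-|a_{j+1}-a_j|^2$ is constant. For $j=0,1,2$, its exact values are $0.0065331975$, $0.065341$ and $0.468559$. By Rouché's theorem all four laws are admissible, and by Lemma 2 they are consecutive policy iterates. The last one, $v_3=0$, is optimal.

By Corollary 1, every convex combination of $v_0,v_1,v_2$ is stabilizing, and so is the mean of all four laws. In contrast, $0.8v_0+0.2v_3$ has characteristic polynomial

$$\lambda^3-2.0232\lambda^2+1.95844\lambda-0.72.$$

This is negative at $0$ and equals $0.00254$ at $0.7$, so it has a root in $(0,0.7)$. The product of the other two roots exceeds $0.72/0.7>1$, and the closed loop is unstable.

### 5.2 Example 2

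Let $x_{k+1}=x_k+u_k$ and $U=0.001x^2+u^2$. The admissible gains are $0<K<2$, and

$$\hat K=\frac{0.001+K^2}{0.001+2K}.$$

Starting from $K_0=1$, the scheme (11) with $\beta=1/2$ gives $K_1\approx0.5002$, $K_2\approx0.1262$ and $K_3\approx-0.0253$. The last law is destabilizing. For every $\beta$ in (12), approximately $[-0.382,\,0.172]$, Theorem 4 guarantees stability at all iterations and convergence to the optimal gain.

## 6 Conclusion and future work

For exact policy iteration on smooth systems with a nondegenerate utility function, we have classified the schemes satisfying (4) that preserve local exponential stability on every plant. With one input they are described by a half-plane test, which gives sharp limits for averaging and momentum. With two or more inputs they are the relaxed steps without memory.

Three questions are left open. The first is the classification when (4) fails. The second is how much the safe sets grow when the state dimension is bounded, since the necessity proofs allow delay lines of any length. The third is how they shrink under the approximation errors of the critic and action networks.
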